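\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTD}{\mathrm{OPT}_{\mathrm{DSIC}}}
\newcommand{\OPTS}{\mathrm{OPT}_{\mathrm{SD}}}

\title{Multi-Unit Auctions for a Risk Averse Seller: Beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has $k$ identical units and wants to maximize the expectation of a known concave function of revenue. Each buyer wants one unit, and values are drawn independently from explicitly given distributions of finite support. Bhalgat, Chakraborty and Khanna showed how to obtain, in polynomial time, a $(1-1/e-\eps)$ fraction of the expected utility of the optimal dominant strategy incentive compatible (DSIC) mechanism. We improve this guarantee, in polynomial time for every fixed $\eps>0$.

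We first give a randomized algorithm that constructs a deterministic DSIC mechanism with ratio $3/4-\eps$ for every $k$, and with ratio $1-\eps$ when $k$ is a constant. Both ratios exceed what sequential posted prices can guarantee.

We then obtain ratio $1-\eps$ for every $k$ with a randomized mechanism that is truthful in stochastic dominance: whatever the others bid, truthful bidding maximizes a buyer's expected utility for every non-decreasing utility function. The guarantee holds against the best ex post individually rational mechanism of this kind without positive transfers, and hence against the optimal DSIC mechanism. This second mechanism need not remain truthful if its random bits are revealed before bidding.
\end{abstract}

\section{Introduction}

Myerson's auction \cite{M81} maximizes expected revenue. A risk averse seller instead maximizes $\E[U(R)]$, where $R$ is the revenue and $U$ is concave. With one unit for sale there is at most one payment, and applying $U$ to the values reduces the problem to Myerson's. With two or more units, the worth of a payment depends on the other payments, and this reduction fails.

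Bhalgat, Chakraborty and Khanna \cite{BCK11} studied this problem for $k$-unit auctions. Their main theorem gives a polynomial time computable sequential posted price mechanism (SPM) with expected utility at least $(1-1/e-\eps)\OPTD$, where $\OPTD$ is the optimum over DSIC mechanisms. As they point out, DSIC mechanisms suit this setting because the seller need not know the buyers' attitudes to risk. We know of no later improvement of their ratio for general concave $U$ and $k\ge2$. Table~\ref{tab} lists our improvements. Throughout, values are independent with explicitly given finite supports, $U$ is known, and mechanisms are ex post individually rational and make no positive transfers.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Mechanism & Units & Benchmark & Ratio & Reference\\
\hline\hline
Deterministic SPM & any $k$ & $\OPTD$ & $1-1/e-\eps$ & \cite{BCK11}\\
\hline
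Deterministic DSIC & any $k$ & $\OPTD$ & $3/4-\eps$ & Theorem~\ref{thm:det}(a)\\
\hline
Deterministic DSIC & constant $k$ & $\OPTD$ & $1-\eps$ & Theorem~\ref{thm:det}(b)\\
\hline
Randomized, SD-truthful & any $k$ & $\OPTS\ge\OPTD$ & $1-\eps$ & Theorem~\ref{thm:sd}\\
\hline
\end{tabular}
\caption{Guarantees obtainable in polynomial time for fixed $\eps$.}\label{tab}
\end{table}

\paragraph{Deterministic DSIC Mechanisms:}
With the same benchmark and the same notion of truthfulness as in \cite{BCK11}, we raise the ratio from about $0.632$ to $3/4-\eps$, and to $1-\eps$ for constant $k$. Our mechanisms are not SPMs, and they cannot be. Even for one unit, linear $U$ and IID buyers, no SPM guarantees more than $\Gamma\approx0.7454$ of the optimum \cite{HK82,K86,CFPV19}. (Peng and Tang \cite{PT26} recently attained $\Gamma$ in the corresponding single-item selection problem with non-identical distributions.) Our algorithms are also slower than that of \cite{BCK11}, since the degree of the polynomial depends on $\eps$.

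\paragraph{Buyers with Unknown Utility Functions:}
A DSIC mechanism in the sense of \cite{BCK11} is truthful for every outcome of its random bits. To be independent of the buyers' risk attitudes, it is enough that truthful bidding be a dominant strategy for every non-decreasing buyer utility. This is truthfulness in first-order stochastic dominance, or \emph{SD-truthfulness}, studied for auctions by Hoefer, Kesselheim and V\"ocking \cite{HKV16}. We give an approximation scheme for the optimal SD-truthful mechanism, for all $k$. Its incentive and supply constraints hold exactly. We leave open whether deterministic mechanisms also admit an approximation scheme when $k$ is unbounded.

Other work on risk averse sellers addresses different questions. Es\H{o} and Fut\'o \cite{EF99} shift the seller's risk to risk neutral buyers with a Bayesian incentive compatible (BIC) mechanism. Bhalgat, Gollapudi and Munagala \cite{BGM13} compute an $\eps$-BIC mechanism with additive error $\eps$, given the buyers' utility functions. Sundararajan and Yan \cite{SY10} obtain constant ratios for regular distributions without knowing $U$.

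\subsection{Overview of Techniques}

The factor $1-1/e$ in \cite{BCK11} comes from making all prices independent and applying the correlation gap \cite{ADSY10}. We preserve the dependence among the prices that matter individually. Choose a threshold $\tau$ that only a constant number of values exceed in expectation, and call these values \emph{high}. The realizations with few high values carry almost all of the optimal utility, and they have polynomially many \emph{profiles} of high values. We optimize over all these profiles at once. In addition, a small random pool of buyers is offered leftover units at price $\tau$. For constant $k$, the pool replaces all sales at low prices. For large $k$, it provides a revenue floor that is much larger than any one low payment.

The main difficulty is that a sum of many small payments need not be concentrated.

\smallskip\noindent\emph{Example.} Let $k=n$ and let the values be uniform on $\{1,2\}$. Offer each buyer the price in $\{1,2\}$ which, as his bid, would make the sum of all bids even. This mechanism is DSIC. Its revenue is about $3n/2$ when the sum is even and about $n/2$ when it is odd. An additional buyer with a large value could be given a price that depends on the same parity. (Hat guessing strategies of this type were used in auctions by Aggarwal et al.\ \cite{AFGHIS05}.)

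\smallskip
Thus an optimal mechanism may correlate the total low revenue with the high payments. Our deterministic mechanism gives up this one correlation, which costs a factor of $3/4$. Our SD-truthful mechanism reproduces it with a random \emph{state} that is independent of the low bids. To prove that this loses little, we linearize the objective at an optimum, group the states by marginal utility, and show that few low values can be informative about the group.

Several ingredients have precedents. Payments are separated by size in \cite{BCK11}. Small and large $k$ are treated separately by Chakraborty et al.\ \cite{CEGMM10}. Optimizing over a few top bidders recalls the lookahead auction \cite{R01,DFK11}. Our discretization uses a quantile coupling like the one behind revenue monotonicity \cite{DHP16}, and $3/4$ is the familiar correlation gap for two variables.

\paragraph{Organization:}
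Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:det} treats deterministic mechanisms and Section~\ref{sec:sd} treats SD-truthful ones. The appendices prove four auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Multi-Unit Auctions:}
There are $n$ buyers and $k\le n$ units. Buyer $i$ wants one unit. His value $v_i$ is drawn independently from a distribution $f_i$ on a finite set $\V_i$ of non-negative numbers, with values and probabilities listed as rationals. We include $0$ in $\V_i$, possibly with probability zero; all other elements have positive probability. A bid outside $\V_i$ is rounded down to $\V_i$. At every bid vector, a mechanism sells at most $k$ units, losers pay nothing, and a winner pays between $0$ and his bid. We write $R_i$ for the payment of buyer $i$, and $R=\sum_iR_i$.

\medskip\noindent{\bf The Seller's Utility:}
The function $U:[0,\infty)\to[0,\infty)$ is non-decreasing and concave, with $U(0)=0$. We assume that it can be evaluated in polynomial time, and that we can sample from explicit rational distributions. Let $U(\M)=\E[U(R)]$. Concavity gives $U(\theta x)\ge\theta U(x)$ for $\theta\in[0,1]$. Consequently $U$ is subadditive, and for a constant $Y$ and a random variable $Y'$,
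\begin{equation}\label{eq:scale}
0\le Y'\le Y\ \text{ and }\ \E[Y']\ge\theta Y\quad\Longrightarrow\quad \E[U(Y')]\ge\theta\,U(Y).
\end{equation}

\medskip\noindent{\bf DSIC and SD-Truthful Mechanisms:}
In a \emph{DSIC} mechanism, once the random bits are fixed, each buyer faces a price determined by the other bids $b_{-i}$. A mechanism is \emph{SD-truthful} if, for every $i$, every $b_{-i}$ and every non-decreasing function of buyer $i$'s net payoff, truthful bidding maximizes the expectation of that function. Every DSIC mechanism is SD-truthful, so the two optima satisfy $\OPTD\le\OPTS$.

A \emph{lottery mechanism} has, for each $i$ and $b_{-i}$, a sub-probability distribution $\pi_i(\cdot\mid b_{-i})$ on finitely many prices. For every bid $b_i$ and every $p\le b_i$, buyer $i$ wins and pays $p$ with probability $\pi_i(p\mid b_{-i})$; otherwise he loses. The correlation between different buyers' outcomes may depend on the whole bid vector. The following normal form, in the spirit of \cite{HKV16}, is proved in Appendix~\ref{app:prelim}.

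\begin{lemma}\label{lem:normal}
Every lottery mechanism is SD-truthful. The optimum $\OPTS$ is attained by a lottery mechanism whose prices for buyer $i$ lie in $\V_i\setminus\{0\}$. The optimum $\OPTD$ is attained by a deterministic mechanism whose prices for buyer $i$ lie in $(\V_i\setminus\{0\})\cup\{\infty\}$.
\end{lemma}

We write $\M^*$ for such an optimal mechanism in the class under discussion, and $\OPT$ for its utility.

\medskip\noindent{\bf High Values and Profiles:}
Assume that $\eps\le1/10$ and that $1/\eps$ is an integer. We prove the theorems with $O(\eps)$ in place of $\eps$. For an integer $h\ge2/\eps$, to be chosen later, set
\[
K=2h/\eps,\qquad J=K/\eps .
\]
Let $\tau$ be the least $t\ge0$ with $\sum_i\Pr[v_i>t]\le K$. A value or price is \emph{high} if it exceeds $\tau$, and \emph{low} otherwise. With $g_i=\Pr[v_i>\tau]$,
\begin{equation}\label{eq:tau}
\sum_ig_i\le K,\qquad\text{and either }\tau=0\text{ or }\sum_i\Pr[v_i\ge\tau]\ge K.
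\end{equation}
Let $f_i^-$ be the law of $v_i$ conditioned on being low, or the point mass at $0$ if $g_i=1$.

A \emph{profile} $w$ consists of a set $A(w)$ of buyers and a high value $w_i\in\V_i$ for each $i\in A(w)$. We write $|w|=|A(w)|$, and $w_{-i}$ for $w$ with buyer $i$ removed. Let $\Pr[w]$ be the probability that the high values are exactly those listed in $w$. The phrase \emph{given $w$} means that the buyers in $A(w)$ have the values $w$, and every other value is drawn independently from $f_i^-$. This makes sense even if $\Pr[w]=0$. A profile is \emph{short} if $|w|\le J$. For constant $J$ there are polynomially many short profiles.

\section{Risk Averse Seller: Deterministic DSIC Mechanisms}\label{sec:det}

\begin{theorem}\label{thm:det}
Fix $\eps>0$. In the model of Section~\ref{sec:prelim}, a randomized polynomial time algorithm outputs a deterministic, polynomial time DSIC mechanism $\M$ such that, with probability at least $1-2^{-n}$,
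\begin{itemize}
\item[(a)] $U(\M)\ge(3/4-\eps)\OPTD$, where $k$ is part of the input;
\item[(b)] $U(\M)\ge(1-\eps)\OPTD$, if $k$ is bounded by a constant.
\end{itemize}
\end{theorem}

After some reductions, we prove (b) in Section~\ref{sec:few} and (a) in Section~\ref{sec:many}.

\subsection{Reductions}

The first two lemmas apply to both classes of mechanisms.

\begin{lemma}\label{lem:short}
For the optimal mechanism $\M^*$ of either class, $\sum_{w\text{ short}}\Pr[w]\,\E[U(R)\mid w]\ge(1-\eps)\OPT$.
\end{lemma}
\begin{proof}
Let $A$ be the set of high buyers. If $R>0$ then $U(R-R_i)\ge(1-R_i/R)U(R)$. Hence, in every realization, $\sum_{i\in A}U(R-R_i)\ge(|A|-1)U(R)$. Freezing the bid of buyer $i$ and never serving him gives a mechanism of the same class, so $\E[U(R-R_i)\mid v_i]\le\OPT$. Therefore
\[
J\cdot\E\big[U(R)\one_{|A|>J}\big]\le\sum_i\E\big[\one_{i\in A}U(R-R_i)\big]\le K\cdot\OPT=\eps J\cdot\OPT.\qedhere
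\]
\end{proof}

\begin{lemma}\label{lem:pool}
Let $\M$ be a DSIC mechanism or a lottery mechanism, with revenue $R$ and $N$ sales. There is a mechanism $\M^+$ of the same kind, which runs $\M$ once with polynomial overhead, such that
\[
U(\M^+)\ge(1-\eps)\,\E\big[U(R+\tau\min\{h,k-N\})\big].
\]
\end{lemma}
\begin{proof}
Put each buyer in a pool $B$ independently with probability $\eps$. Run $\M$ with the bid of each $i\in B$ replaced by a fresh sample from $f_i$. Let $R$ and $N$ refer to this run, and then cancel its sales to $B$. Offer price $\tau$ to the members of $B$ in index order, stopping once $\min\{h,k-N\}$ have accepted. At most $k$ units are sold. Whether a pool member receives an offer does not depend on his bid, and every other buyer faces $\M$ with modified competing bids. So $\M^+$ is of the same kind as $\M$.

The input of $\M$ has the original distribution, and is independent of $B$ and of the true values in $B$. Condition on the run of $\M$. The uncancelled revenue has mean $(1-\eps)R$. If $\tau>0$, the number of pool members with value at least $\tau$ has mean $\mu\ge\eps K=2h$ by \eqref{eq:tau}, and variance at most $\mu$. By Chebyshev's inequality it is below $h$ with probability at most $4/\mu\le\eps$. So the pool pays at least $(1-\eps)\tau\min\{h,k-N\}$ in expectation, which is also true if $\tau=0$. Now apply \eqref{eq:scale}.
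\end{proof}

The next two lemmas are proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:grid}
For each buyer, one can compute a set of at most $D=1+K^3/\eps^2$ of his high values, including the least one if there is any, such that rounding all high values down to these sets reduces $\OPTD$ by at most a $9\eps$ fraction.
\end{lemma}

\begin{lemma}\label{lem:sample}
Given a polynomial time randomized DSIC mechanism of utility at least $\alpha\OPTD$, one can find in polynomial time, with probability at least $1-2^{-n}$, a setting of its random bits with utility at least $(\alpha-3\eps)\OPTD$.
\end{lemma}

For the rest of this section we work with the rounded instance, which still satisfies \eqref{eq:tau}. A mechanism for it runs on the original instance by rounding bids. By Lemma~\ref{lem:sample}, it suffices to construct randomized DSIC mechanisms.

\subsection{A $(1-\eps)$-approximate mechanism for few units}\label{sec:few}

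A \emph{table} $\sigma$ on a set $A$ specifies a price $\sigma_i(w')\in(\V_i\setminus\{0\})\cup\{\infty\}$ for each $i\in A$ and each profile $w'$ on $A\setminus\{i\}$. For a profile $w$ on $A$, let $L(\sigma,w)$ and $N(\sigma,w)$ be the revenue and the number of sales when each $i\in A$ is offered $\sigma_i(w_{-i})$. If $|A|\le J+1$, a table has at most $(J+1)D^J$ entries, so all tables on $A$ can be listed in polynomial time.

A choice of one table $\sigma^A$ for each set $A$ defines a deterministic DSIC mechanism. If the high bids of the buyers other than $i$ form the profile $w'$, buyer $i$ is offered
\[
\sigma_i^{A(w')\cup\{i\}}(w').
\]
When the high buyers form the set $A$, all their prices thus come from $\sigma^A$, while a low buyer $j$ gets his price from $\sigma^{A\cup\{j\}}$. Tables that we do not specify have all prices $\infty$.

Conversely, fixing low values for the buyers outside $A$ turns the prices of $\M^*$ into a table on $A$. We call it the \emph{induced table}.

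\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
Take $h=\max\{k,2/\eps\}$. Call a table admissible if its finite prices are high and it makes at most $k$ sales at every profile. For each $A$ with $|A|\le J$, choose the admissible table that maximizes
\[
\sum_{w:\,A(w)=A}\Pr[w]\;U\big(L(\sigma,w)+\tau(k-N(\sigma,w))\big).
\]
Low buyers never win, so the resulting mechanism is feasible.

Fix $A$ and low values outside $A$. In the induced table, replace the low prices by $\infty$. This gives an admissible table $\sigma$. At each profile $w$ on $A$, the mechanism $\M^*$ makes the sales of $\sigma$ and at most $k-N(\sigma,w)$ other sales, each at a price of at most $\tau$. Averaging over the low values shows that the maximum above is at least $\sum_{w:A(w)=A}\Pr[w]\E[U(R)\mid w]$, where $R$ is the revenue of $\M^*$. Sum over $A$, and apply Lemmas~\ref{lem:short} and~\ref{lem:pool}, using $h\ge k$. We obtain utility at least $(1-\eps)^2\OPT$.
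\end{proof}

\subsection{A $(3/4-\eps)$-approximate mechanism for many units}\label{sec:many}

Part (b) covers $k\le20/\eps^9$. We now set
\begin{equation}\label{eq:param}
k>20/\eps^9,\qquad h=5/\eps^6,\qquad K=10/\eps^7,\qquad J=10/\eps^8,\qquad\beta=1-3\eps .
\end{equation}
We first explain how to enforce the supply limit, in a form that also serves in Section~\ref{sec:sd}.

\medskip\noindent{\bf Drafts and Blocking:}
A \emph{draft} is a randomized selling rule with no supply limit and a set of at most $2k+1$ \emph{states}. For every short profile $w$, state $s$ and buyer $j\notin A(w)$, it has a \emph{tentative outcome}, which is either no sale or a sale at a price not exceeding $j$'s low bid. This outcome is determined by that bid and by some random bits, called the bits of $(w,s,j)$.

Suppose the high bids form the profile $w$. If $w$ is short, the draft draws a state $s$ together with outcomes for the high buyers, whose total payment we denote by $L$. The low buyers receive their tentative outcomes for $(w,s)$. If $|w|=J+1$, the draft sells only to high buyers. If $|w|>J+1$, it sells nothing. We require the following for every short $w$.
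\begin{itemize}
\item[(D1)] For each $s$, the bits of $(w,s,j)$ are independent across $j$. Given $w$, the expected number of tentative sales for $(w,s)$ is at most $(1-2\eps)k$.
\item[(D2)] The draw of $(s,L)$ at $w$ does not depend on the low bids. It is independent of the family of bits of all $(w',s',j)$ with $j\notin A(w)$ and $w'\in\{w\}\cup\{w_{-i}:i\in A(w)\}$.
\end{itemize}
Let $x(w,s)$ be the expected revenue, given $w$, of the tentative sales for $(w,s)$.

Put $k'=k-J-1-h$. Consider a buyer $i$, and let $w'$ be the profile of the high bids of the others. Buyer $i$ is \emph{blocked} if $w'$ is short and, for some state $s$, at least $k'$ buyers outside $A(w')\cup\{i\}$ have a tentative sale for $(w',s)$. This test uses neither the bid of $i$ nor the state actually drawn. We prove the next lemma in Section~\ref{sec:block}.

\begin{lemma}\label{lem:block}
Cancel all sales of a draft to blocked buyers, and let $R$ be the remaining revenue. Then at most $k-h$ units are sold at every bid vector, and for every short $w$,
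\[
\E[U(R+h\tau)\mid w]\ge(1-2\eps)\,\E\big[U(L+x(w,s)+h\tau)\mid w\big].
\]
\end{lemma}

The only loss that does not vanish with $\eps$ comes from the following inequality, proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:gap}
For arbitrarily correlated, finitely supported $X,Y\ge0$, we have $\E[U(Y+\E X)]\ge\frac34\E[U(Y+X)]$.
\end{lemma}

\noindent{\bf Algorithm:}
For $|A|\le J+1$, let $y_A$ be an unknown distribution over tables on $A$. For short $w$, let $u_w$ be an unknown distribution over pairs $(\sigma,r)$, where $\sigma$ is a table on $A(w)$ and $r\in\{0,\dots,k\}$. The number $r\tau$ represents the revenue from low buyers. Write $a_i(p)=\Pr_{v\sim f_i^-}[v\ge p]$, read $\infty\cdot0$ as $0$, and define
\[
x_w=\sum_{i\notin A(w)}\sum_\sigma y_{A(w)\cup\{i\}}(\sigma)\,\sigma_i(w)\,a_i(\sigma_i(w)).
\]
We solve the following LP, which has polynomial size. Its constraints range over all short $w$.
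\begin{align*}
\text{maximize}\quad&\sum_{w\text{ short}}\Pr[w]\sum_{\sigma,r}u_w(\sigma,r)\,U\big(L(\sigma,w)+(r+h)\tau\big)\\
\text{subject to}\quad&\sum_ru_w(\sigma,r)=y_{A(w)}(\sigma)\quad\text{for all }\sigma,\\
&\sum_{\sigma,r}u_w(\sigma,r)\,r\tau\le x_w,\\
&\sum_{i\notin A(w)}\sum_\sigma y_{A(w)\cup\{i\}}(\sigma)\,a_i(\sigma_i(w))\le k .
\end{align*}
Draw $\sigma^A\sim y_A$ independently for all $A$ with $|A|\le J+1$. Independently make each buyer \emph{active} with probability $\beta$. Offer each active, unblocked buyer his table price, and all other buyers the price $\infty$. Here blocking refers to the draft with a single state in which the active buyers are offered their table prices. Finally, apply Lemma~\ref{lem:pool}.

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
We first bound the LP value. Let $y_A$ be the law of the table induced by $\M^*$ when the values outside $A$ are drawn from the $f_j^-$. Given $w$, let $X$ be the revenue of $\M^*$ from low buyers. Let $u_w$ be the joint law of the induced table on $A(w)$ and $r=\lfloor X/\tau\rfloor$, with $r=0$ if $\tau=0$. Given $w$, the price of a buyer $i\notin A(w)$ is independent of $v_i$, and is distributed as $\sigma_i(w)$ for $\sigma\sim y_{A(w)\cup\{i\}}$. Hence $x_w=\E[X\mid w]$, and the left side of the last constraint is the expected number of sales to low buyers. So the solution is feasible. Since $X\le(r+h)\tau$, Lemma~\ref{lem:short} shows that its value is at least $(1-\eps)\OPT$.

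Now consider the algorithm. The bits of $(w,s,j)$ are the table $\sigma^{A(w)\cup\{j\}}$ and the activity of $j$. They are independent across $j$, and the expected number of tentative sales is at most $\beta k$. This gives (D1). The revenue $L$ depends only on $\sigma^{A(w)}$ and the activity of the buyers in $A(w)$. Every set $A(w')\cup\{j\}$ arising in (D2) contains a buyer outside $A(w)$, so (D2) holds as well. With all random bits fixed, a buyer's price and his blocking test depend only on the other bids. Thus the mechanism is DSIC.

Fix a short $w$. We have $x(w,s)=\beta x_w$. Apply \eqref{eq:scale}, and then Lemma~\ref{lem:gap} with $Y=L(\sigma,w)+h\tau$ and $X=r\tau$ under $u_w$:
\begin{align*}
\E[U(L+\beta x_w+h\tau)\mid w]&\ge\beta\sum_\sigma y_{A(w)}(\sigma)\,U\big(L(\sigma,w)+x_w+h\tau\big)\\
&\ge\frac{3\beta}4\sum_{\sigma,r}u_w(\sigma,r)\,U\big(L(\sigma,w)+(r+h)\tau\big).
\end{align*}
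By Lemma~\ref{lem:block} at least $h$ units remain, so $\min\{h,k-N\}=h$ in Lemma~\ref{lem:pool}. These two lemmas give final utility at least $\frac34\beta(1-2\eps)(1-\eps)^2\OPT=(\frac34-O(\eps))\OPT$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}\label{sec:block}

If more than $k'$ low buyers have a tentative sale in the state drawn, then every low buyer is blocked. So at most $k'$ low buyers and at most $J+1$ high buyers win, for a total of at most $k-h$.

Fix a short $w$ and condition on $(s,L)$. By (D2), this does not affect the tentative outcomes used below. If some buyer is blocked, then for some state $s'$ and some $w'\in\{w\}\cup\{w_{-i}:i\in A(w)\}$, at least $k'$ buyers outside $A(w)$ have a tentative sale for $(w',s')$. By (D1) for $w'$, this count is a sum of independent Bernoulli variables with mean at most $(1-2\eps)k$. By \eqref{eq:param} we have $J+1+h\le\eps k$, so $k'\ge(1-\eps)k$. Chernoff's bound and a union bound show that some buyer is blocked with probability at most
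\[
(J+1)(2k+1)\exp(-\eps^2k/3)\le\eps\cdot3k^2\exp(-k^{7/9}/3)\le\eps,
\]
where we used $\eps^9k>1$ and $k>10^{10}$.

Let $x=x(w,s)$ and $Y=L+x+h\tau$. The tentative revenue $X$ for $(w,s)$ is a sum of independent variables in $[0,\tau]$, and has mean $x$. Hence
\[
\E[\max\{x-X,0\}]\le\sqrt{\Var[X]}\le\sqrt{\tau x}\le\frac{x+h\tau}{2\sqrt h}\le\eps Y.
\]
Let $Y'=L+\min\{X,x\}+h\tau$ if nobody is blocked, and $Y'=0$ otherwise. Then $Y'\le\min\{Y,R+h\tau\}$ and $\E[Y']\ge(1-2\eps)Y$. The lemma follows from \eqref{eq:scale}.\qed

\section{Risk Averse Seller and Buyers with Unknown Utilities: SD-Truthful Mechanisms}\label{sec:sd}

\begin{theorem}\label{thm:sd}
In the model of Section~\ref{sec:prelim}, for every $k$ and $\eps>0$, there is an SD-truthful mechanism $\M$ with
\[
U(\M)\ge(1-\eps)\OPTS\ge(1-\eps)\OPTD
\]
that can be computed and run in time $I^{\mathrm{poly}(1/\eps)}$, where $I$ is the input size.
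\end{theorem}

\noindent{\bf Overall Idea:}
In a lottery mechanism, the outcomes at different bid vectors are linked only through each buyer's marginal price distribution. We can therefore replace tables by one distribution of outcomes for each profile, and we need not round the values. An \emph{outcome} $o$ at $w$ gives each $i\in A(w)$ either no sale or a sale at a price $o_i\in\V_i$ with $0<o_i\le w_i$. Let $L(o)$ be its revenue and $N(o)$ its number of sales.

For $i\notin A(w)$, let $\pi_i^*(\cdot\mid w)$ be the price lottery that $\M^*$ gives buyer $i$, averaged over the others' values given $w$. Since values are independent, $\M^*$ has the following property.
\begin{itemize}
\item[($*$)] Given $w$, a buyer $i\in A(w)$ buys at a price $p\le w_i$ with probability $\pi_i^*(p\mid w_{-i})$. Given $w$ and $v_i=v$, a buyer $i\notin A(w)$ buys at a price $p\le v$ with probability $\pi^*_i(p\mid w)$.
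\end{itemize}

\noindent{\bf Few Units:}
Suppose $k\le20/\eps^9$, and take $h=\max\{k,2/\eps\}$. For each short $w$, let $u_w$ be an unknown distribution over outcomes that use only high prices and make at most $k$ sales. Let $\pi_i(\cdot\mid w')$ be unknown sub-probability distributions on high prices. Maximize
\[
\sum_{w\text{ short}}\Pr[w]\sum_ou_w(o)\,U\big(L(o)+\tau(k-N(o))\big)
\]
subject to $\sum_{o:o_i=p}u_w(o)=\pi_i(p\mid w_{-i})$ for all $i\in A(w)$ and high $p\le w_i$. Drawing $o\sim u_w$ at a short profile $w$, and selling nothing otherwise, is a feasible lottery mechanism.

By ($*$), deleting all sales at low prices from $\M^*$ gives a feasible solution. The deleted revenue is at most $\tau(k-N(o))$. Lemmas~\ref{lem:short} and~\ref{lem:pool} then give utility at least $(1-\eps)^2\OPTS$. From now on we assume \eqref{eq:param}.

\medskip\noindent{\bf The Linear Program:}
The states are $r\in\{0,\dots,2k\}$. For each short $w$ there are three kinds of variables:
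\begin{itemize}
\item a distribution $u_w$ over pairs $(o,r)$, with marginal $y_w(r)=\sum_ou_w(o,r)$;
\item for $i\notin A(w)$, a sub-probability distribution $\pi_i(\cdot\mid w)$ on $\V_i\setminus\{0\}$;
\item for $i\notin A(w)$ and $p,v\in\V_i$ with $0<p\le v\le\tau$, numbers $z_{w,i}(r,v,p)\ge0$.
\end{itemize}
The last variable represents the probability that the state is $r$ and buyer $i$ buys at price $p$, when his value is $v$. We maximize
\[
\sum_{w\text{ short}}\Pr[w]\sum_{o,r}u_w(o,r)\,U\big(L(o)+(r+h)\tau\big)
\]
subject to the following constraints for every short $w$:
\begin{align}
\sum_r\sum_{o:\,o_i=p}u_w(o,r)&=\pi_i(p\mid w_{-i})&&\text{for } i\in A(w),\ p\le w_i,\label{c1}\\
\sum_rz_{w,i}(r,v,p)&=\pi_i(p\mid w)&&\text{for all } i,v,p,\label{c2}\\
\sum_pz_{w,i}(r,v,p)&\le(1+2\eps)\,y_w(r)&&\text{for all } i,r,v,\label{c3}\\
\sum_{i,v,p}f_i^-(v)\,z_{w,i}(r,v,p)&\le(1+\eps)k\,y_w(r)&&\text{for all } r,\label{c4}\\
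\sum_{i,v,p}f_i^-(v)\,p\,z_{w,i}(r,v,p)&\ge r\tau\,y_w(r)&&\text{for all } r.\label{c5}
\end{align}
The LP has size $I^{O(J)}$. It treats the state as independent of the low values, whereas the low revenue of $\M^*$ does depend on them. The next lemma, proved at the end of the section, shows that the slack in \eqref{c3} and \eqref{c4} and the floor $h\tau$ make up for this.

\begin{lemma}\label{lem:relax}
The value of the LP is at least $(1-4\eps)\OPTS$.
\end{lemma}

\noindent{\bf The Mechanism:}
An optimal solution defines the following draft, in which all draws use independent random bits.
\begin{enumerate}
\item For $(w,r,j)$ and a low bid $v$, the tentative outcome is a sale at price $p\le v$ with probability $\beta z_{w,j}(r,v,p)/y_w(r)$. These probabilities sum to at most one by \eqref{c3}. If $y_w(r)=0$ there is no sale.
\item At a short profile $w$, draw $(o,r)\sim u_w$. The state is $r$, and each sale in $o$ is kept with probability $\beta$.
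\item If $|w|=J+1$, each high buyer $i$ is offered price $p$ with probability $\beta\pi_i(p\mid w_{-i})$.
\end{enumerate}
We cancel the sales to blocked buyers and apply Lemma~\ref{lem:pool}.

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Fix $i$ and $b_{-i}$, and let $w'$ be the profile of the others' high bids. If $w'$ is not short, buyer $i$ never wins. Otherwise, for every bid $b_i$ and every $p\le b_i$, the draft sells to him at price $p$ with probability $\beta\pi_i(p\mid w')$. For a low bid this follows from \eqref{c2}, since \eqref{c3} makes $z$ vanish on states of probability zero. For a high bid it follows from \eqref{c1} if $|w'|<J$, and from step 3 if $|w'|=J$.

Whether $i$ is blocked depends only on $b_{-i}$ and the bits of $(w',r,j)$ for $j\ne i$. It is therefore independent of his outcome in the draft. Blocking multiplies all the probabilities above by one factor that does not depend on $b_i$. So we have a lottery mechanism, which is SD-truthful.

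Condition (D1) follows from \eqref{c4} and $\beta(1+\eps)\le1-2\eps$, and (D2) is immediate. By \eqref{c5}, $x(w,r)\ge\beta r\tau$ whenever $y_w(r)>0$. Hence \eqref{eq:scale} gives
\[
\E[U(L+x(w,r)+h\tau)\mid w]\ge\beta\sum_{o,r}u_w(o,r)\,U\big(L(o)+(r+h)\tau\big).
\]
By Lemmas~\ref{lem:block}, \ref{lem:pool} and~\ref{lem:relax}, the final mechanism is feasible and has utility at least
\[
\beta(1-2\eps)(1-\eps)(1-4\eps)\OPTS\ge(1-10\eps)\OPTS.
\]
Finally, $J=\mathrm{poly}(1/\eps)$ both here and in the case of few units.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relax}}

Set $\pi=\pi^*$. The remaining variables can then be chosen separately for each short $w$. Fix $w$; all probabilities below refer to $\M^*$ given $w$. Let $o$ be the outcome of the high buyers and $\nu$ its law, and consider only outcomes with $\nu(o)>0$. Let $L=L(o)$, let $X$ be the revenue from low buyers, and let $\bar X=\E[X]$. By Lemma~\ref{lem:short}, it suffices to find feasible variables with
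\begin{equation}\label{eq:goal}
\sum_{o,r}u_w(o,r)\,U\big(L(o)+(r+h)\tau\big)\ge(1-3\eps)\,\E[U(L+X)].
\end{equation}
The first marginal of $u_w$ will be $\nu$, so \eqref{c1} holds by ($*$). If $\tau=0$, then $X=0$, there are no $z$ variables, and we take $r=0$. Assume $\tau>0$.

A \emph{plan} is a non-negative array $z_i(o,v,p)$ that satisfies \eqref{c2}--\eqref{c4} with $o$ and $\nu(o)$ in place of $r$ and $y_w(r)$. Plans form a compact convex set. The revenue of a plan at $o$ is
\[
x_z(o)=\frac1{\nu(o)}\sum_{i,v,p}f_i^-(v)\,p\,z_i(o,v,p)\le(1+\eps)k\tau .
\]
By ($*$), the array $z^0_i(o,v,p)=\nu(o)\pi_i^*(p\mid w)$ is a plan, with $x_{z^0}\equiv\bar X$.

Given a plan, assign to $o$ the state $r(o)=\lfloor x_z(o)/\tau\rfloor$. Put $u_w(o,r(o))=\nu(o)$, and define $z_{w,i}(r,v,p)$ by summing $z_i(o,v,p)$ over the outcomes with $r(o)=r$. Then \eqref{c2}--\eqref{c5} hold, and the left side of \eqref{eq:goal} is at least
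\begin{equation}\label{eq:plan}
\E\big[U(L+x_z(o)+(h-1)\tau)\big].
\end{equation}
We first show that plans nearly match $\M^*$ for every bounded non-negative linear objective.

\begin{claim}\label{claim}
Let $C=4/\eps^5$. For every function $\lambda$ from outcomes to an interval $[0,\Lambda]$, there is a plan $z$ with
\[
\E\big[\lambda(o)(X-x_z(o))\big]\le\Lambda(\eps^2\bar X+C\tau).
\]
\end{claim}
\begin{proof}
Partition the outcomes into at most $1/\eps^2$ non-empty classes $S$, such that $\lambda_S\le\lambda(o)\le\lambda_S+\eps^2\Lambda$ on $S$ for some $\lambda_S\in[0,\Lambda]$. For $i\notin A(w)$ and positive low $v\in\V_i$, define
\begin{gather*}
P(S)=\Pr[o\in S],\qquad P_{iv}(S)=\Pr[o\in S\mid v_i=v],\\
m_i(S,v,p)=\Pr[o\in S\text{ and $i$ buys at price }p\mid v_i=v].
\end{gather*}
Then $\sum_pm_i(S,v,p)\le P_{iv}(S)$, and $\sum_Sm_i(S,v,p)=\pi_i^*(p\mid w)$ for $p\le v$ by ($*$). The low values are independent, so mean-zero functions of different $v_i$ are orthogonal. Bessel's inequality gives, for each $S$,
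\begin{equation}\label{eq:bessel}
\sum_{i,v}f_i^-(v)\big(P_{iv}(S)-P(S)\big)^2\le\Var[\one_{o\in S}]\le P(S).
\end{equation}

Give the triple $(i,v,S)$ the weight $f_i^-(v)P_{iv}(S)$. Call it \emph{biased} if $d=P_{iv}(S)-P(S)$ exceeds $\eps P(S)$. In that case
\[
P_{iv}(S)\le\frac{2d}{\eps}\le\frac{2d^2}{\eps^2P(S)}.
\]
By \eqref{eq:bessel}, the biased triples have weight at most $2/\eps^2$ in each class, and at most $2/\eps^4$ in total. Call the pair $(i,v)$ \emph{bad} if the sum of $P_{iv}(S)$ over its biased triples exceeds $\eps$. Then $\sum_{(i,v)\text{ bad}}f_i^-(v)\le2/\eps^5$. Call a triple \emph{moved} if it is biased or its pair is bad. The moved triples have total weight at most $C$.

We spread the sales of moved triples over all outcomes, and the other sales over their own class. Let $m_i'(v,p)$ be the sum of $m_i(S,v,p)$ over the classes $S$ for which $(i,v,S)$ is moved. For $o\in S$, set
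\[
z_i(o,v,p)=\nu(o)\left(\frac{m_i(S,v,p)}{P(S)}\,\one_{(i,v,S)\text{ not moved}}+m_i'(v,p)\right).
\]
Summing over $o$ gives \eqref{c2}. For \eqref{c3}, sum the bracket over $p$. The result is at most $1$ if $(i,v)$ is bad, and at most $(1+\eps)+\eps$ otherwise. For \eqref{c4}, multiply the bracket by $f_i^-(v)$ and sum over $i,v,p$. The first term contributes at most the expected number of sales of $\M^*$ to low buyers conditioned on $o\in S$, which is at most $k$. The second contributes at most $C\le\eps k$. So $z$ is a plan.

Low buyers pay at most $\tau$. Hence $\E[(X-x_z(o))\one_{o\in S}]$ is at most $\tau$ times the weight of the moved triples of class $S$. It follows that
\[
\E[\lambda(o)(X-x_z(o))]\le\eps^2\Lambda\bar X+\sum_S\lambda_S\,\E[(X-x_z(o))\one_{o\in S}]\le\eps^2\Lambda\bar X+\Lambda C\tau.\qedhere
\]
\end{proof}

Let $c=\eps\bar X+(h-1)\tau>0$, and let the plan $z^*$ maximize $\Phi(z)=\E[U(L+c+x_z(o))]$. We use the optimality condition for a concave function on a convex set \cite[Theorem 27.4]{R70}: if the function is finite on a neighbourhood of the set, then at a maximizer some supergradient has non-positive inner product with every feasible direction. Applied to the vectors $x_z$, it gives supergradients $\lambda(o)$ of $U$ at the points $L(o)+c+x_{z^*}(o)$ such that
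\[
\E[\lambda(o)x_z(o)]\le\E[\lambda(o)x_{z^*}(o)]\qquad\text{for every plan }z.
\]
These points are at least $c$, so $0\le\lambda(o)\le\Lambda:=U(c)/c$. Take the plan $z$ of Claim~\ref{claim} for this $\lambda$. Since $\eps^2\bar X\le\eps c$ and $C\tau\le\eps(h-1)\tau\le\eps c$,
\begin{align*}
\E[U(L+X)]\le\E[U(L+c+X)]&\le\Phi(z^*)+\E[\lambda(o)(X-x_{z^*}(o))]\\
&\le\Phi(z^*)+\E[\lambda(o)(X-x_z(o))]\\
&\le\Phi(z^*)+2\eps U(c)\le(1+2\eps)\Phi(z^*).
\end{align*}
Finally, use the plan $(1-\eps)z^*+\eps z^0$ in \eqref{eq:plan}. Its value is
\[
\E[U(L+c+(1-\eps)x_{z^*}(o))]\ge(1-\eps)\Phi(z^*)\ge\frac{1-\eps}{1+2\eps}\,\E[U(L+X)].
\]
This proves \eqref{eq:goal} and the lemma.\qed

\begin{thebibliography}{99}\small
\bibitem{AFGHIS05} G.~Aggarwal, A.~Fiat, A.~Goldberg, J.~Hartline, N.~Immorlica and M.~Sudan. Derandomization of auctions. STOC 2005.
\bibitem{ADSY10} S.~Agrawal, Y.~Ding, A.~Saberi and Y.~Ye. Correlation robust stochastic optimization. SODA 2010.
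\bibitem{BCK11} A.~Bhalgat, T.~Chakraborty and S.~Khanna. Mechanism design and risk aversion. arXiv:1107.4722, 2011.
\bibitem{BGM13} A.~Bhalgat, S.~Gollapudi and K.~Munagala. Optimal auctions via the multiplicative weight method. EC 2013. arXiv:1211.1699.
\bibitem{CEGMM10} T.~Chakraborty, E.~Even-Dar, S.~Guha, Y.~Mansour and S.~Muthukrishnan. Approximation schemes for sequential posted pricing in multi-unit auctions. WINE 2010. arXiv:1008.1616.
\bibitem{CFPV19} J.~Correa, P.~Foncea, D.~Pizarro and V.~Verdugo. From pricing to prophets, and back! \emph{Operations Research Letters} 47:25--29, 2019.
\bibitem{DHP16} N.~Devanur, Z.~Huang and C.-A.~Psomas. The sample complexity of auctions with side information. STOC 2016.
\bibitem{DFK11} S.~Dobzinski, H.~Fu and R.~Kleinberg. Optimal auctions with correlated bidders are easy. STOC 2011.
\bibitem{EF99} P.~Es\H{o} and G.~Fut\'o. Auction design with a risk averse seller. \emph{Economics Letters} 65, 1999.
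\bibitem{HK82} T.~Hill and R.~Kertz. Comparisons of stop rule and supremum expectations of i.i.d.\ random variables. \emph{Annals of Probability} 10(2):336--345, 1982.
\bibitem{HKV16} M.~Hoefer, T.~Kesselheim and B.~V\"ocking. Truthfulness and stochastic dominance with monetary transfers. \emph{ACM Transactions on Economics and Computation} 4(2), 2016.
\bibitem{K86} R.~Kertz. Stop rule and supremum expectations of i.i.d.\ random variables: a complete comparison by conjugate duality. \emph{Journal of Multivariate Analysis} 19, 1986.
\bibitem{M81} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1):58--73, 1981.
\bibitem{PT26} B.~Peng and Z.~G.~Tang. Order-selection prophet inequality goes I.I.D. arXiv:2610.34892, 2026.
\bibitem{R70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{R01} A.~Ronen. On approximating optimal auctions. EC 2001.
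\bibitem{SY10} M.~Sundararajan and Q.~Yan. Robust mechanisms for risk-averse sellers. EC 2010.
\end{thebibliography}

\appendix
\section{Omitted Proof from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
In a lottery mechanism, a buyer with value $v$, utility function $\phi$ and bid $b$ has expected utility
\[
\phi(0)+\sum_{p\le b}\pi_i(p\mid b_{-i})\big(\phi(v-p)-\phi(0)\big).
\]
For non-decreasing $\phi$ this is maximized at $b=v$.

Conversely, take an SD-truthful mechanism and fix $i$ and $b_{-i}$. List $\V_i$ as $0=p_0<p_1<\cdots$, and let $\omega_j$ be the probability of winning with bid $p_j$, with $\omega_{-1}=0$. For $j<l$, consider a buyer of value $p_l$ whose utility is the indicator that his payoff is at least $p_l-p_j$. Bidding $p_j$ gives him $\omega_j$. So the bid $p_l$ wins and pays at most $p_j$ with probability at least $\omega_j$. In particular, $\omega_j$ is non-decreasing in $j$.

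Thus, conditioned on winning, the payment at bid $p_l$ is stochastically dominated by the distribution with mass $(\omega_j-\omega_{j-1})/\omega_l$ on $p_j$, for $j\le l$. Raise the payment to this distribution by a monotone coupling, leaving the allocation unchanged. Do this for all buyers and bid vectors, and then cancel the sales at price zero. The result is a lottery mechanism, and its revenue is never smaller.

A DSIC mechanism is a mixture of deterministic ones, and the construction preserves determinism. The optima are attained because the resulting lottery mechanisms form a polytope and the deterministic ones form a finite set.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Write $\OPT$ for $\OPTD$ in the original instance.

\emph{Quantiles.} Let $V_i(q)=\max\{p\in\V_i:\Pr[v_i\ge p]\ge q\}$. We may take $v_i=V_i(q_i)$, with $q_i$ independent and uniform on $(0,1]$. A \emph{quantile mechanism} sets thresholds $t_i(q_{-i})\in[0,1]$. Buyer $i$ wins if $q_i\le t_i$ and then pays $V_i(t_i)$, and there are always at most $k$ winners. The mechanism $\M^*$ has this form, with $t_i=\Pr[v_i\ge p]$ when its price is $p$.

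Conversely, in any instance, a quantile mechanism gives a DSIC mechanism with no less revenue. Draw $\xi_i$ uniformly from $(0,1]$ and map bid $b$ to $q_i=\Pr[v_i>b]+\xi_if_i(b)$. For fixed $\xi$, winning is monotone in a buyer's own bid. Offer him his least positive winning bid, which is at least $V_i(t_i)$.

Let $\rho_i=\max_{0<t\le g_i}tU(V_i(t))$. If $g_i=0$, let $\rho_i=0$; such a buyer needs no rounding. We claim that
\begin{equation}\label{eq:rho}
\sum_i\rho_i\le4K\cdot\OPT .
\end{equation}
Indeed, mark each buyer with probability $1/(2K)$. Give a marked buyer the threshold attaining $\rho_i$ if no other marked buyer is high, and use threshold $0$ in all other cases. At most one buyer wins. By \eqref{eq:tau}, the probability that another marked buyer is high is at most $1/2$. So the utility is at least $\sum_i\rho_i/(4K)$.

\emph{The grid.} Put $\eta=\eps/K^2$ and $\delta=\eps^2/K^3$, so that $1/\delta$ and $\eta/\delta$ are integers. Let $t_i^*$ maximize $tU(V_i(t))$ over $0<t\le\eta g_i$. It can be found among the breakpoints of $V_i$ and the point $\eta g_i$. Retain the high values $V_i(t)$ for
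\[
t\in\{t_i^*\}\cup\{\delta g_i,2\delta g_i,\dots,g_i\}.
\]
Rounding leaves $V_i(t)$ unchanged at these points and at all $t>g_i$. It therefore suffices to find a good quantile mechanism that uses only such thresholds and $0$.

Let $Z_i$ be the event $q_i\le\eta g_i$, and let $Z=\bigcup_iZ_i$. Change the threshold $t_i$ of $\M^*$ to $t_i'$ as follows. If $Z_j$ occurs for some $j\ne i$, set $t'_i=0$. Otherwise keep $t_i$ if $t_i>g_i$, round it down to a multiple of $\delta g_i$ if $\eta g_i\le t_i\le g_i$, and replace it by $t_i^*$ if $t_i<\eta g_i$. Outside $Z$ there is no new winner, and on $Z$ there is at most one winner. So the new mechanism is feasible. Let $R'$ and $R_i'$ be its revenue and payments.

\emph{Loss outside $Z$.} A surviving winner pays at least as much as before. Given $q_{-i}$, the sale to $i$ can be lost only if $\eta g_i\le t_i\le g_i$, and then with probability at most $\delta g_i$. By subadditivity, this costs at most $\delta g_iU(V_i(t_i))\le(\delta/\eta)\rho_i$ in expectation.

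\emph{Loss on $Z$.} By subadditivity,
\[
\E[U(R)\one_Z]\le\sum_i\E[U(R_i)\one_{Z_i}]+\sum_i\E[U(R-R_i)\one_{Z_i}].
\]
As in Lemma~\ref{lem:short}, the second sum is at most $\eta K\cdot\OPT$. For the first sum,
\[
\E[U(R_i)\one_{Z_i}\mid q_{-i}]=\min\{t_i,\eta g_i\}\,U(V_i(t_i))\le\rho_i,
\]
where the product is $0$ if $t_i=0$. If no $Z_j$ with $j\ne i$ occurs, this quantity is at most $\E[U(R'_i)\one_{Z_i}\mid q_{-i}]$. For $t_i<\eta g_i$ this is the choice of $t_i^*$, and otherwise it follows from $\eta g_i\le t_i'\le t_i$. Some other $Z_j$ occurs with probability at most $\eta K$. Since $\sum_iU(R_i')\one_{Z_i}=U(R')\one_Z$, the first sum is at most $\E[U(R')\one_Z]+\eta K\sum_i\rho_i$.

By \eqref{eq:rho}, the total loss is at most $\big(\eta K+4K(\delta/\eta+\eta K)\big)\OPT\le9\eps\,\OPT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Every setting of the random bits has utility at most $\OPTD$. So a random setting has utility at least $(\alpha-\eps)\OPTD$ with probability at least $\eps$. Among $O(n/\eps)$ samples, one is this good except with probability $2^{-n-1}$.

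To compare the samples, write the utility of each as
\[
\sum_i\sum_{p\in\V_i\setminus\{0\}}\E\big[f_i(p)\,U(R)\,\one_{i\text{ is the first buyer of highest value}}\ \big|\ v_i=p\big].
\]
The variable inside each expectation is at most $f_i(p)U(np)\le nf_i(p)U(p)\le n\OPTD$, because the seller could offer price $p$ to buyer $i$ alone. By Hoeffding's inequality, polynomially many simulations per term estimate all the utilities to within $\eps\OPTD$, except with probability $2^{-n-1}$. Output the sample with the largest estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
On any finite set of points, $U$ agrees with a non-negative combination of the functions $\min\{\cdot,t\}$ with $t>0$. By linearity and scaling we may assume $U=\min\{\cdot,1\}$. Let $a=\E[\min\{Y,1\}]$, $b=\min\{\E X,1\}$ and $s=a+b\in[0,2]$. Then $\E[U(Y+X)]\le\min\{s,1\}$. Also $U(Y+\E X)\ge1-(1-\min\{Y,1\})(1-b)$, so
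\[
\E[U(Y+\E X)]\ge a+b-ab\ge s-\frac{s^2}{4}\ge\frac34\min\{s,1\}.\qedhere
\]
\end{proof}

\end{document}
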